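\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf The Size of Fair and Two-Sided Strategyproof Matchings beyond Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matching of $n$ agents to $m$ institutions that have equal capacities and rank the agents strictly. Aziz, Islam and P\'apai showed that if agents have dichotomous preferences, a mechanism can be individually rational, fair and strategyproof for both sides, and still always return a maximum matching. We determine what fraction of the maximum size these three axioms allow on other domains. On every larger domain that is closed under renaming institutions, the optimal fraction tends to $1/m$ as the number of agents grows, even for randomized mechanisms. This is the fraction obtained by opening one institution at random and leaving the others empty. In the classical marriage model, in which both sides submit strict lists of acceptable partners, the optimal fraction is exactly $1/m$ whenever $n\ge 1+\log_2 m$, even if fairness protects only unmatched agents. Thus giving up non-wastefulness avoids Roth's impossibility theorem only at a cost that is almost total in the worst case.
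\end{abstract}

\section{Introduction}

We consider a clearinghouse that assigns agents to institutions, such as children to daycare centres. Both sides report preferences. The designer wants to place many agents, to respect the institutions' rankings, and to make truthful reporting safe for everyone.

By a theorem of \citet{Roth82}, no stable mechanism is strategyproof for both sides. Stability has three parts. Nobody receives an unacceptable partner (\emph{individual rationality}), no agent is passed over for someone ranked below her (\emph{fairness}), and no desired seat stays empty (\emph{non-wastefulness}). The first two are entitlements of the participants. The third is a matter of degree, and a designer might well accept some empty seats in return for correct incentives. Roth's theorem does not say how many are needed.

\citet{AIP25} found a setting in which none are needed. If agents only divide institutions into acceptable and unacceptable ones, their SAFE mechanisms are fair and strategyproof for both sides, and always place as many agents as possible. In their leading application, however, some parents do have a favourite among the centres they would accept. One would like to know whether the result degrades gradually when such preferences are admitted. This leads to our question.

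\begin{quote}
\emph{When agents can express more than acceptability, how large a matching can be guaranteed by a mechanism that is individually rational, fair and strategyproof for both sides?}
\end{quote}

A trivial mechanism satisfies all three axioms. It draws one of the $m$ institutions at random, gives it its best applicants, and leaves every other seat empty. We call it the \emph{Single-Institution Lottery}. It guarantees a fraction $1/m$ of the maximum size. We show that, with enough agents, this guarantee cannot be improved.

\paragraph{Contributions}
The following results concern individually rational mechanisms that are fair ex post. Mechanisms may randomize, and strategyproofness is understood in the sense of stochastic dominance. We do not assume non-bossiness, anonymity, efficiency or computational tractability.
\begin{enumerate}
\item \emph{The guarantee falls from $1$ to $1/m$.} Add any one non-dichotomous preference to the dichotomous domain, together with its images under renaming institutions. For any common capacity $q$, the optimal guarantee of a two-sided strategyproof mechanism then tends to $1/m$ as $n$ grows. Every such mechanism has a profile at which all seats could be filled, but the expected number of institutions that admit anybody is at most $1+o(1)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:law}). At that profile each agent accepts just one institution. The loss is caused by preferences that agents could have reported and did not.
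\item \emph{The loss is robust.} On the same domains, if a misreport may gain probability at most $\varepsilon$, the limiting guarantee is at most $1/m+10q\sqrt{\varepsilon}$ (Theorem~\ref{thm:eps}).
\item \emph{Weak fairness suffices in one-to-one markets with strict preferences.} There the bound of $1+o(1)$ expected matches holds once $n/(m\log m)\to\infty$, even if only unmatched agents may object to being passed over (Theorem~\ref{thm:weak}).
\item \emph{The marriage model has an exact answer.} If, in addition, institutions may reject agents, the optimal guarantee is exactly $1/m$ for all $n\ge 1+\log_2 m$ (Theorem~\ref{thm:exact}). With $n$ participants on each side it is $1/n$.
\end{enumerate}
Table~\ref{tab:results} collects the optimal guarantees.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Agents & Institutions & Fairness & Market size & Guarantee\\
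\midrule
Dichotomous & accept all, any $q$ & full & any & $1$\\
Larger neutral domain & accept all, any $q$ & full & $\frac{n-qm^2}{m\log m}\to\infty$ & $(1+o(1))/m$\\[3pt]
Strict lists & accept all, $q=1$ & full or weak & $\frac{n}{m\log m}\to\infty$ & $(1+o(1))/m$\\[3pt]
Strict lists & may reject, $q=1$ & full or weak & $n\ge1+\log_2m$ & $1/m$\\
\bottomrule
\end{tabular}
\caption{Optimal size guarantees under individual rationality, fairness and two-sided strategyproofness. The first row is due to \citet{AIP25}; see also Proposition~\ref{prop:dich}.}
\label{tab:results}
\end{table}

The main proof rests on one identity. The probability that an institution $d$ obtains its best applicant $i$ can be written in terms of the admission probabilities of another applicant $y$ whose first choice is $d$. Hence it does not depend on the lower choices of $y$. Yet by adding lower choices, agents like $y$ can exclude $i$ from every other institution. So $d$ obtains $i$ as often as if she had applied nowhere else. Since this holds for all institutions at once and $i$ takes only one seat, their probabilities of being open to $i$ sum to at most one.

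\section{Related Work}

Deferred acceptance \citep{GS62} is stable and, in one-to-one markets, strategyproof for the proposing side \citep{DF81,Roth82}. Roth's impossibility theorem for two strategic sides has been strengthened in several ways. \citet{AB94} replace stability by individual rationality and Pareto-efficiency, and identify a domain restriction that restores possibility; see also \citet{Son99}. \citet{TS10} require only that mutually best pairs be matched and that participants who wish to stay single do so. These results exclude mechanisms that satisfy an axiom exactly. They do not bound the size that a wasteful or randomized mechanism can achieve. Our proofs use the conflict familiar from this literature, in which an agent rejected by one institution displaces a rival at another.

The closest quantitative work is by \citet{KS26}. They determine the least worst-case number of blocking pairs of deterministic mechanisms that are \emph{group} strategyproof across both sides, with and without individual rationality. We assume only individual strategyproofness, allow randomization, and measure size while keeping fairness. \citet{Rav21} explore the trade-off between stability and two-sided strategyproofness numerically. \citet{IM05} and \citet{KP09} show that incentives to manipulate deferred acceptance vanish in certain large random markets. Our bounds concern incentives that must hold at every profile.

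Dichotomous preferences on both sides were studied by \citet{BM04}. \citet{AB24} combine maximum size with respect for strict priorities, and \citet{AIP25} add strategyproofness and efficiency for both sides. We show that their domain is maximal among neutral domains in large markets. Fair matchings that may waste seats are studied by \citet{WR18} and \citet{KK24}.

With only one strategic side, constant size guarantees are available. Random serial dictatorship guarantees $1-1/e$ in house allocation \citep{KMRZ19}, and \citet{HMY19} study one-sided strategyproof approximations of the largest stable matching under ties. In spirit our conclusion is closer to the random dictatorship theorem of \citet{Gib77}, whose notion of strategyproofness we use.

\section{Model with General Agent Preferences}

A market has the following components.
\begin{itemize}
\item There is a set $N$ of $n$ agents and a set $D$ of $m\ge2$ institutions. Each institution has $q\ge1$ seats.
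\item Each agent has a set of acceptable institutions and a weak order over that set. Being unmatched is worse than any acceptable institution and better than any other. An agent is an \emph{applicant} of $d$ if she reports $d$ as acceptable.
\item Each institution $d$ has a strict ranking $\succ_d$ of $N$ and finds all agents acceptable. Section~\ref{sec:marriage} also treats institutions that may reject agents.
\end{itemize}
A \emph{profile} $P$ lists all reports. A \emph{matching} $\mu$ gives each institution $d$ a set $\mu(d)$ of at most $q$ agents, and these sets are disjoint. Institution $d$ is \emph{active} if $\mu(d)\ne\emptyset$.

A preference is \emph{dichotomous} if all acceptable institutions are tied. We denote it by its acceptable set. A preference without ties is a \emph{strict list}, written $(d_1,\dots,d_k)$. All agents report preferences from a common \emph{domain}. A domain is \emph{neutral} if it is closed under permutations of $D$. It is \emph{contested} if it contains
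\begin{enumerate}[nosep,label=(\roman*)]
\item every dichotomous preference, and
\item for each ordered pair of distinct institutions $d,e$, some preference $R_{de}$ in which both are acceptable and $d$ is strictly better than $e$.
\end{enumerate}
Nothing is assumed about how $R_{de}$ treats other institutions. Thus every neutral domain that strictly contains the dichotomous domain is contested.

A \emph{mechanism} maps each profile to a lottery over matchings. We write $x_{id}(P)$ for the probability that $i$ is matched to $d$, and $p_d(P)$ for the probability that $d$ is active.

\section{Axioms}

A matching is \emph{individually rational} if nobody has an unacceptable partner. Agent $i$ has \emph{justified envy} at $d$ if she strictly prefers $d$ to her outcome and $d$ admits an agent whom it ranks below $i$. A matching is \emph{fair} if no agent has justified envy, and \emph{weakly fair} if no unmatched agent does. For individually rational matchings under dichotomous preferences, both notions coincide with fairness as defined by \citet{AIP25}. A mechanism has one of these properties if every matching it returns with positive probability has it.

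A mechanism is \emph{strategyproof for agents} if, whatever the others report and for every outcome $o$, truthful reporting maximizes an agent's probability of an outcome at least as good as $o$.

For an institution, a set $X$ of agents \emph{dominates} a set $Y$ if $|X|\ge|Y|$ and, for each $k\le|Y|$, the $k$-th best member of $X$ is ranked at least as high as the $k$-th best member of $Y$. A family of sets is \emph{upward closed} if it contains every set that dominates one of its members. A mechanism is \emph{strategyproof for institutions} if, whatever the others report and for every family $\mathcal U$ that is upward closed under the true ranking of $d$, truthful reporting maximizes $\Pr[\mu(d)\in\mathcal U]$. This says that truth is a dominant strategy for every expected utility function that is responsive to the ranking. For $q=1$ it is the same condition as for agents.

We call a mechanism \emph{strategyproof} if it is strategyproof for both sides. Any fixed lottery over deterministic strategyproof mechanisms is strategyproof. A mechanism is \emph{$\varepsilon$-strategyproof} if no misreport raises any of the above probabilities by more than $\varepsilon$.

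Let $\nu(P)$ be the largest number of agents placed by an individually rational matching at $P$. The \emph{guarantee} of a mechanism is the largest $\alpha$ such that it places at least $\alpha\,\nu(P)$ agents in expectation at every profile $P$.

\subsection*{The Dichotomous Benchmark}

\begin{proposition}[\citealp{AIP25}]\label{prop:dich}
On the dichotomous domain, some deterministic mechanism is individually rational, fair and strategyproof and has guarantee $1$.
\end{proposition}

Aziz, Islam and P\'apai give their proofs for $q=1$. The appendix contains a short proof that covers the incentives of an institution with several seats.

\section{The Single-Institution Lottery}

The \emph{Single-Institution Lottery} draws an institution uniformly at random. That institution admits its $q$ best applicants, or all of them if there are fewer. Nobody else is matched.

\begin{proposition}\label{prop:lottery}
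On every domain, the Single-Institution Lottery is individually rational, fair and strategyproof, and its guarantee is at least $1/m$.
\end{proposition}

\begin{proof}
Fix the drawn institution $d$. It admits only applicants and skips none, so the matching is individually rational and fair. The set it receives dominates every feasible set of its applicants. An agent controls only whether she applies to $d$, and it is optimal to apply exactly when $d$ is acceptable. Finally, if $d$ has $n_d$ applicants, the expected size is $\frac1m\sum_d\min\{q,n_d\}\ge\nu(P)/m$.
\end{proof}

Other mechanisms can do much better at particular profiles.

\begin{example}\label{ex:districts}
Divide the agents in advance into districts, one for each institution. An institution admits its $q$ best applicants (or all, if fewer) when all its applicants belong to its district, and otherwise admits nobody. This mechanism is individually rational, fair and strategyproof. If all agents apply only in their own districts, it returns a maximum matching.
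\end{example}

So a profile in which each agent accepts one institution cannot be hard for all mechanisms. The example also shows that a mechanism may close an institution in response to a single application. Our upper bounds therefore combine exact identities between profiles with an average over random applications.

\section{Limits of Fair and Strategyproof Mechanisms}\label{sec:main}

The main theorem follows from four lemmas. In Lemmas~\ref{lem:rank}--\ref{lem:one}, the mechanism is individually rational, fair and strategyproof, and the domain is contested.

Say that agent $y$ is \emph{shut out} of $e$ if $e$ ranks above her $q$ agents who report $\{e\}$. Then $y$ is never matched to $e$. Otherwise one of those $q$ agents would be unmatched and would have justified envy.

\begin{lemma}\label{lem:rank}
Fix all reports except that of institution $d$, and let $k\ge1$.
\begin{enumerate}[nosep,label=(\alph*)]
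\item $\Pr[\,|\mu(d)|\ge k\,]$ is the same for all rankings of $d$.
\item $\Pr[\,i\in\mu(d),\ |\mu(d)|\ge k\,]$ is the same for all rankings under which $i$ is the best applicant of $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets of size at least $k$ form an upward closed family under every ranking. Applying strategyproofness in both directions gives (a). For (b), let $i$ be the best applicant under the true ranking. The sets of size at least $k$ that contain $i$ or an agent ranked above $i$ form an upward closed family. Only applicants are admitted, so under any report of $d$ the probability of this family is the one in (b). Again apply strategyproofness in both directions.
\end{proof}

The next lemma is the key step. It shows that the axioms force a limited form of non-bossiness.

\begin{lemma}\label{lem:inv}
Consider a profile in which $i$ is the best applicant of $d$, and $q$ further agents $y,z_1,\dots,z_{q-1}$ report $\{d\}$. Let $R$ be a preference in the domain under which $d$ is acceptable. Suppose that $y$ is shut out of every other institution that is at least as good as $d$ under $R$. Then $x_{id}$ does not change when $y$ reports $R$ instead of $\{d\}$.
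\end{lemma}

\begin{proof}
We vary only the ranking of $d$ and the report of $y$, which is $\{d\}$ or $R$. In all these profiles, the only outcome at least as good as $d$ that $y$ can receive, by either of her two preferences, is $d$ itself. This has two consequences. First, strategyproofness in both directions gives
\begin{equation}\label{eq:y}
\text{for each ranking of $d$, \ $x_{yd}$ is the same under both reports of $y$.}
\end{equation}
Second, by fairness, if $d$ does not admit $y$ then it admits nobody ranked below her. The same holds for each $z_j$.

Fix one of the two reports of $y$. Under the original ranking of $d$, put
\[
c_k=\Pr[\,|\mu(d)|\ge k\,],\qquad a_k=\Pr[\,i\in\mu(d),\ |\mu(d)|\ge k\,].
\]
Then $a_1=x_{id}$ and $a_{q+1}=0$. For $k=1,\dots,q$, fix two rankings of $d$ that begin as follows:
\[
\succ^k:\ z_1,\dots,z_{k-1},y,\dots\qquad\qquad
\succ^{ik}:\ i,z_1,\dots,z_{k-1},y,\dots
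\]
Under either ranking, if $y$ is admitted then so are $z_1,\dots,z_{k-1}$, and if she is not then nobody below her is. So under $\succ^k$ she is admitted exactly when $|\mu(d)|\ge k$. Under $\succ^{ik}$ she is admitted exactly when $|\mu(d)\setminus\{i\}|\ge k$. By Lemma~\ref{lem:rank},
\[
x_{yd}(\succ^k)=c_k,\qquad x_{yd}(\succ^{ik})=(c_k-a_k)+a_{k+1}.
\]
Subtracting and summing over $k$ yields
\begin{equation}\label{eq:identity}
x_{id}=\sum_{k=1}^q\bigl(x_{yd}(\succ^k)-x_{yd}(\succ^{ik})\bigr).
\end{equation}
By \eqref{eq:y}, the right-hand side is the same under both reports of $y$.
\end{proof}

We now construct the hard profiles. Let $n>qm^2$, and divide the agents into three kinds.
\begin{itemize}[nosep]
\item For each institution $d$, there is a set $Z_d$ of $q$ \emph{guards}, who report $\{d\}$.
\item For each ordered pair $d\ne e$, there is a set $Y_{de}$ of $q$ \emph{challengers}, who report $\{d\}$.
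\item The remaining $n-qm^2$ agents form the set $J$ of \emph{floaters}.
\end{itemize}
For a map $h:J\to D$, let $P^h$ be the profile in which each floater $j$ reports $\{h(j)\}$ and each institution $e$ ranks the agents in four blocks:
\begin{enumerate}[nosep]
\item the challengers in $\bigcup_{d\ne e}Y_{de}$;
\item the floaters $j$ with $h(j)\ne e$;
\item the guards in $Z_e$;
\item everybody else.
\end{enumerate}
Within a block, agents follow a fixed order of $N$. Nobody in the first two blocks applies to $e$. A challenger in $Y_{de}$ is shut out of every institution other than $e$. The guards alone can fill all seats, so $\nu(P^h)=qm$.

Write $h[i\to d]$ for the map obtained from $h$ by sending $i$ to $d$.

\begin{lemma}\label{lem:one}
For every $h:J\to D$ and every floater $i$,
\[
\sum_{d\in D}p_d\bigl(P^{h[i\to d]}\bigr)\le1 .
\]
\end{lemma}

\begin{proof}
For $S\subseteq D$, obtain the profile $T(S)$ from $P^h$ by letting $i$ report $S$ and placing her in the second block of every institution. She is then the best applicant of each institution in $S$.

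Fix $d$. The profiles $P^{h[i\to d]}$ and $T(\{d\})$ differ only in the ranking of $d$. At $T(\{d\})$, fairness implies that $d$ is active exactly when it admits $i$. By Lemma~\ref{lem:rank}(a),
\begin{equation}\label{eq:open}
p_d\bigl(P^{h[i\to d]}\bigr)=x_{id}\bigl(T(\{d\})\bigr).
\end{equation}

Let $d\in S$. Obtain $T^d(S)$ from $T(S)$ by changing the report of each challenger in $Y_{de}$ to $R_{de}$, for every $e\ne d$. Make these changes one at a time. Such a challenger is shut out of every institution except $e$, and $e$ is strictly worse than $d$ under $R_{de}$. Agent $i$ remains the best applicant of $d$ throughout. So Lemma~\ref{lem:inv} applies at each step, with guards of $d$ as $z_1,\dots,z_{q-1}$, and
\begin{equation}\label{eq:switch}
x_{id}\bigl(T(S)\bigr)=x_{id}\bigl(T^d(S)\bigr).
\end{equation}

At $T^d(D)$, agent $i$ is never matched to an institution $e\ne d$. If she were, some member of $Y_{de}$ would have no seat at $e$ and would therefore be unmatched. That agent accepts $e$ and is ranked above $i$ there, which contradicts fairness. Thus $i$ can be matched only to $d$, whether she reports $D$ or $\{d\}$. Strategyproofness between these two reports gives
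\begin{equation}\label{eq:alone}
x_{id}\bigl(T^d(\{d\})\bigr)=x_{id}\bigl(T^d(D)\bigr).
\end{equation}

Combining \eqref{eq:open}, \eqref{eq:switch} for $S=\{d\}$, \eqref{eq:alone}, and \eqref{eq:switch} for $S=D$, we obtain
\[
p_d\bigl(P^{h[i\to d]}\bigr)=x_{id}\bigl(T(D)\bigr).
\]
The profile $T(D)$ does not depend on $d$, and $\sum_d x_{id}(T(D))\le1$.
\end{proof}

Lemma~\ref{lem:one} compares $m$ different profiles. Averaging turns it into a bound at a single profile. For $K>0$ define
\[
\beta(m,K)=\inf_{0<\delta<1}\Bigl\{\frac1{1-\delta}+m\exp(-\delta^2K/2)\Bigr\}.
\]
Taking $\delta=(\log m/K)^{1/4}$ shows that $\beta(m,K)\to1$ whenever $K/\log m\to\infty$.

\begin{lemma}\label{lem:avg}
Let $|J|=Km>0$ and $B\ge1$. Suppose that numbers $p_d(h)\in[0,1]$ satisfy $\sum_d p_d(h[i\to d])\le B$ for all $h:J\to D$ and $i\in J$. Then, for uniformly random $h$,
\[
\mathbb E\sum_d p_d(h)\le B\,\beta(m,K).
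\]
\end{lemma}

\begin{proof}
Let $K_d=|h^{-1}(d)|$. Conditioning on the values of $h$ outside $i$ gives $\mathbb E\,p_{h(i)}(h)\le B/m$. Hence
\[
\mathbb E\sum_d K_d\,p_d(h)=\sum_{i\in J}\mathbb E\,p_{h(i)}(h)\le BK .
\]
For $0<\delta<1$ we have
\[
p_d(h)\le\frac{K_d\,p_d(h)}{(1-\delta)K}+\mathbf 1\bigl[K_d\le(1-\delta)K\bigr].
\]
The variable $K_d$ is binomial with mean $K$. By the Chernoff bound, the indicator has expectation at most $\exp(-\delta^2K/2)$. Sum over $d$ and take expectations.
\end{proof}

\begin{theorem}\label{thm:main}
Let the agents' domain be contested, or let it be the domain of all strict lists. Let $K=(n-qm^2)/m>0$. For every individually rational, fair and strategyproof mechanism, there is a profile at which each agent accepts exactly one institution, all $qm$ seats can be filled, and the expected number of active institutions is at most $\beta(m,K)$. In particular, the guarantee is at most $\beta(m,K)/m$.
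\end{theorem}

\begin{proof}
For a contested domain, Lemmas~\ref{lem:one} and~\ref{lem:avg} give a map $h$ with $\sum_dp_d(P^h)\le\beta(m,K)$. At $P^h$ the expected size is at most $q\,\beta(m,K)$, while $\nu(P^h)=qm$.

Given a mechanism for strict lists, extend it to all preferences by breaking ties according to a fixed order of $D$. Every upper contour set of acceptable institutions under a weak order is also one under the resulting list. Every strict comparison is preserved as well. So the extension is individually rational, strategyproof and fair. Its domain is contested, and it agrees with the original mechanism at each $P^h$.
\end{proof}

If the mechanism is deterministic and $\beta(m,K)<2$, then at most one institution is active at the profile in Theorem~\ref{thm:main}. Together with Propositions~\ref{prop:dich} and~\ref{prop:lottery}, the theorem classifies all neutral extensions of the dichotomous domain.

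\begin{corollary}\label{cor:law}
Fix $m$, $q$ and a neutral domain that contains all dichotomous preferences. The optimal guarantee of individually rational, fair and strategyproof mechanisms is $1$ if the domain contains no other preference. Otherwise it tends to $1/m$ as $n\to\infty$.
\end{corollary}

Fairness and both incentive requirements are needed for this conclusion. Let $q=1$ and break the agents' ties in a fixed way. Agent-proposing deferred acceptance satisfies all the axioms except strategyproofness for institutions. Institution-proposing deferred acceptance satisfies all except strategyproofness for agents. Serial dictatorship of the agents satisfies all except fairness. Each returns a maximal matching, and so has guarantee at least $1/2$.

Although the proof uses exact identities, a weaker bound survives when incentives are only approximate.

\begin{theorem}\label{thm:eps}
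Take the domains and the number $K$ of Theorem~\ref{thm:main}, and let $0<\varepsilon\le1$. Every individually rational, fair and $\varepsilon$-strategyproof mechanism has guarantee at most
\[
\beta(m,K)\Bigl(\frac1m+10q\sqrt\varepsilon\Bigr).
\]
\end{theorem}

The loss is smaller when agents agree on part of the ranking of institutions.

\begin{proposition}\label{prop:classes}
Partition $D$ into ordered classes, the largest of which has size $s$. Let the domain consist of all preferences under which each acceptable institution is at least as good as every acceptable institution of a later class. The optimal guarantee of individually rational, fair and strategyproof mechanisms is at least $1/(2s)$, and is at most $(1+o(1))/s$ as $n\to\infty$.
\end{proposition}

Both proofs are in the appendix.

\section{Weak Fairness and the Marriage Model}\label{sec:marriage}

In this section $q=1$ and agents may report any strict list. We consider two models. In the first, institutions accept all agents, as before. In the \emph{marriage model}, each institution reports a strict list of acceptable agents and \emph{rejects} the others. Individual rationality and strategyproofness are then defined in the same way for the two sides. We also call $y$ shut out of $e$ if $e$ rejects her. Weak fairness and individual rationality still ensure that an agent is never matched to an institution of which she is shut out.

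Under weak fairness, an agent placed at her second choice has no claim on her first choice, so the proof of \eqref{eq:identity} no longer applies. The following inequality replaces it.

\begin{lemma}\label{lem:weak}
In either model, consider an individually rational, weakly fair and strategyproof mechanism. Fix all reports except that of agent $i$. Suppose that each institution accepts $i$ and ranks her above all its other applicants. Suppose also that $D$ can be ordered as $d_1,\dots,d_m$ so that, for all $r<t$, some agent $y\ne i$ has the following properties:
\begin{enumerate}[nosep,label=(\alph*)]
\item she lists $d_t$ but not $d_r$;
\item she is shut out of every institution on her list, whatever $i$ reports;
\item $d_r$ accepts her and ranks her above $i$.
\end{enumerate}
Let $x_{id}(L)$ denote the probability that $i$ is matched to $d$ when she reports the list $L$. Then $\sum_d x_{id}\bigl((d)\bigr)\le1$.
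\end{lemma}

\begin{proof}
We use a direct consequence of strategyproofness: if two lists have the same set of first $k$ entries, they yield the same probability of a partner in that set.

Fix $r<t$, write $e=d_r$ and $d=d_t$, and let $y$ be as in the statement. We claim that, for every list $L$ containing neither $d$ nor $e$,
\begin{equation}\label{eq:claim}
x_{id}\bigl((L,e,d)\bigr)\ge x_{id}\bigl((L,d)\bigr).
\end{equation}
Let $Y$ be the list of $y$, and let $Y'=(Y,e)$. Let $\succ$ be the given report of $d$. Let $\succ^{iy}$ and $\succ^{yi}$ be complete rankings that begin with $i,y$ and with $y,i$, respectively.

\medskip\noindent\textbf{Step 1.} Fix a report of $i$ that lists $d$, and let $y$ report $Y$ or $Y'$. Agent $i$ is the best applicant under both $\succ$ and $\succ^{iy}$, so strategyproofness for $d$ gives $x_{id}(\succ)=x_{id}(\succ^{iy})$. It also implies that $x_{id}+x_{yd}$ is the same under $\succ^{iy}$ and $\succ^{yi}$. Therefore
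\[
x_{id}(\succ)-x_{id}(\succ^{yi})=x_{yd}(\succ^{yi})-x_{yd}(\succ^{iy}).
\]
The lists $Y$ and $Y'$ agree down to $d$, so the right-hand side is the same for both. Under $Y$ and $\succ^{yi}$, agent $y$ can be matched only to $d$, by (b). If $d$ admitted $i$, then $y$ would be unmatched and have justified envy. So $x_{id}(Y,\succ^{yi})=0$, and
\begin{equation}\label{eq:diff}
x_{id}(Y,\succ)=x_{id}(Y',\succ)-x_{id}(Y',\succ^{yi}).
\end{equation}

\noindent\textbf{Step 2.} We compare the two terms on the right of \eqref{eq:diff} when $i$ reports $(L,e,d)$ and when she reports $(L,d)$. Whatever the others report, these two lists give her the same probability of an institution in $L$. The list $(L,d)$ maximizes her probability of an institution in $L\cup\{d\}$. Hence $x_{id}$ is weakly smaller under $(L,e,d)$ than under $(L,d)$. This applies to both terms.

For the first term, equality holds. Under $Y'$ and $\succ$, agent $y$ can be matched only to $e$, by (b). By (c) and weak fairness, $i$ is never matched to $e$. Since $(L,e,d)$ maximizes her probability of an institution in $L\cup\{e,d\}$, it gives her at least as large a probability of $d$ as $(L,d)$ does. Now \eqref{eq:diff} implies \eqref{eq:claim}.

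\medskip\noindent\textbf{Step 3.} Apply \eqref{eq:claim} to delete $d_{t-1},d_{t-2},\dots,d_1$ in turn. This gives
\[
x_{id_t}\bigl((d_1,\dots,d_m)\bigr)=x_{id_t}\bigl((d_1,\dots,d_t)\bigr)\ge x_{id_t}\bigl((d_t)\bigr).
\]
The left-hand sides sum over $t$ to at most one.
\end{proof}

\begin{theorem}\label{thm:weak}
Let $q=1$, let agents report strict lists, and let $K=(n-2m)/m>0$. In either model, every individually rational, weakly fair and strategyproof mechanism has a profile at which $m$ pairs can be matched and the expected number of matched pairs is at most $\beta(m,K)$.
\end{theorem}

\begin{proof}
Give each institution $d$ one guard $z_d$ and one challenger $y_d$, both of whom list only $d$. The other $n-2m$ agents are floaters. Define $P^h$ as in Section~\ref{sec:main}, except that the first block of institution $e$ is now $\{y_d:d\ne e\}$.

Fix $h$ and a floater $i$, and place $i$ in the second block of every institution. The hypotheses of Lemma~\ref{lem:weak} hold for any order of $D$, with $y_{d_t}$ as the agent for the pair $r<t$. Hence $\sum_dx_{id}((d))\le1$.

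When $i$ lists only $d$, weak fairness implies that $d$ is active exactly when it admits $i$. This profile differs from $P^{h[i\to d]}$ only in the complete ranking reported by $d$. Lemma~\ref{lem:rank}(a), whose proof uses only strategyproofness, gives $x_{id}((d))=p_d(P^{h[i\to d]})$. Lemma~\ref{lem:avg} with $B=1$ completes the proof.
\end{proof}

In the marriage model, rejections can do the work of the guards, and challengers can be shared among institutions. This gives an exact result.

\begin{theorem}\label{thm:exact}
In the marriage model with $n\ge1+\log_2m$, the optimal guarantee of individually rational, weakly fair and strategyproof mechanisms is exactly $1/m$. The same holds with fairness in place of weak fairness.
\end{theorem}

\begin{proof}
For the lower bound, draw one institution uniformly at random and give it its best acceptable applicant, if it has one. As in Proposition~\ref{prop:lottery}, this mechanism is individually rational, fair and strategyproof, and has guarantee at least $1/m$.

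For the upper bound, number the institutions $0,\dots,m-1$ and write these numbers with $\ell=\lceil\log_2m\rceil$ binary digits. Choose distinct agents $i,y_1,\dots,y_\ell$. Agent $y_b$ lists, in any order, the institutions whose $b$-th digit is $1$. Each institution lists the agents $y_b$ for which its $b$-th digit is $0$, then lists $i$, and rejects everybody else. All remaining agents list nothing.

Each $y_b$ is rejected by every institution she lists. If $e<d$, then some digit $b$ is $1$ in $d$ and $0$ in $e$, and $y_b$ satisfies (a)--(c) of Lemma~\ref{lem:weak} for this pair. Also, no agent whom an institution lists above $i$ applies to it. By the lemma, some $d$ has $x_{id}((d))\le1/m$. When $i$ lists only this $d$, the pair $(i,d)$ is the only mutually acceptable pair. So $\nu=1$ and the expected size is at most $1/m$.
\end{proof}

Every stable matching is maximal and so has at least half the maximum size. For $m\ge3$ and $n\ge1+\log_2m$, Theorem~\ref{thm:exact} therefore implies Roth's theorem in the marriage model, including for lotteries over stable matchings.

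\section{Conclusion}

Under dichotomous agent preferences, fairness and two-sided strategyproofness cost nothing in size. On any larger neutral domain and with many agents, they allow essentially no better guarantee than opening a single institution. A designer who needs a good worst-case guarantee must therefore restrict what agents can say, as in Propositions~\ref{prop:dich} and~\ref{prop:classes}, or relax fairness or the incentives of one side.

We leave two questions open. The first is the correct dependence on $\varepsilon$ in Theorem~\ref{thm:eps}. Running deferred acceptance with probability $\varepsilon$, and otherwise matching nobody, guarantees $\varepsilon/2$, while our upper bound has order $\sqrt\varepsilon$. The second is whether a constant guarantee is possible in the marriage model under individual rationality and stochastic dominance strategyproofness alone, with no fairness requirement.

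\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:dich}}

\begin{proof}
We use a version of the Rank-Maximal mechanism of \citet{AIP25}. Order the institutions as $d_1,\dots,d_m$. Compare matchings lexicographically: first by size, then by $|\mu(d_1)|,\dots,|\mu(d_m)|$, and then by $\mu(d_1),\dots,\mu(d_m)$. Of two sets for $d_t$, the better one is that containing the highest ranked agent of their symmetric difference. This is a strict order on matchings that does not depend on the agents' reports. Choose the best individually rational matching. It has maximum size. It is fair, because replacing an admitted agent by a higher ranked unmatched applicant would give a better matching.

Suppose that an agent is unmatched when truthful and obtains an acceptable institution by a misreport. Then both resulting matchings are individually rational under both reports. Each would be better than the other, which is impossible.

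Now consider $d_t$. The numbers $|\mu(d)|$ for all $d$, and the sets $\mu(d_1),\dots,\mu(d_{t-1})$, do not depend on its ranking. Let $N'$ be the set of agents outside these sets. Let $\mathcal M$ be the transversal matroid on $N'$ whose independent sets can be matched into the prescribed numbers of seats at $d_{t+1},\dots,d_m$. Institution $d_t$ can receive a set $X\subseteq N'$ exactly when $X$ consists of its applicants, $X$ has the prescribed size, and $N'\setminus X$ spans $\mathcal M$. These sets are the bases of a truncation of a restriction of the dual of $\mathcal M$. The lexicographically best basis of a matroid dominates every other basis \citep{Gale68}. So the set that $d_t$ receives when truthful dominates every set it can receive by misreporting.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eps}}

\begin{proof}
Tie-breaking preserves $\varepsilon$-strategyproofness, so we may assume that the domain is contested. Each equality obtained by applying strategyproofness in both directions now holds up to $\varepsilon$. This covers Lemma~\ref{lem:rank}, \eqref{eq:y}, \eqref{eq:open} and \eqref{eq:alone}. The consequences of fairness and individual rationality remain exact.

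In the proof of Lemma~\ref{lem:inv}, the difference $x_{yd}(\succ^k)-x_{yd}(\succ^{ik})$ is within $3\varepsilon$ of $a_k-a_{k+1}$. One error comes from comparing $\Pr[|\mu(d)|\ge k]$ under $\succ^k$ and $\succ^{ik}$, and one comes from each of $a_k$ and $a_{k+1}$. So \eqref{eq:identity} holds up to $3q\varepsilon$ for each report of $y$. Its right-hand side changes by at most $2q\varepsilon$ between the two reports. Hence $x_{id}$ changes by at most $8q\varepsilon$.

Let $S\subseteq D$ have at most $s$ members. Repeat the proof of Lemma~\ref{lem:one} with $S$ in place of $D$. For $d\in S$, change only the reports of the challengers in $Y_{de}$ with $e\in S\setminus\{d\}$. There are at most $q(s-1)$ of them, and \eqref{eq:switch} is used twice. Therefore
\[
p_d\bigl(P^{h[i\to d]}\bigr)\le x_{id}\bigl(T(S)\bigr)+16q^2(s-1)\varepsilon+2\varepsilon\qquad\text{for all }d\in S.
\]
Take $s=\lceil1/(4q\sqrt\varepsilon)\rceil$ and partition $D$ into $\lceil m/s\rceil$ sets of size at most $s$. Summing over all of them gives
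\[
\sum_{d\in D}p_d\bigl(P^{h[i\to d]}\bigr)\le1+\frac ms+16q^2(s-1)m\varepsilon+2m\varepsilon\le1+10qm\sqrt\varepsilon .
\]
Apply Lemma~\ref{lem:avg} with $B=1+10qm\sqrt\varepsilon$, and conclude as in Theorem~\ref{thm:main}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:classes}}

\begin{proof}
The upper bound is trivial for $s=1$. For $s\ge2$, fix the rankings of the institutions outside a largest class, and consider only preferences under which those institutions are unacceptable. This gives a market with $s$ institutions and a contested domain, to which Theorem~\ref{thm:main} applies.

For the lower bound, draw one institution uniformly from each class. In the order of the classes, let each drawn institution admit its $q$ best remaining applicants, or all of them if there are fewer. The result is individually rational. Fix the draw. An agent who strictly prefers a drawn institution $d$ to her outcome was not admitted before the turn of $d$, so the matching is fair. The applicants remaining for $d$ do not depend on its ranking, so it cannot gain by misreporting.

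Until an agent is admitted, the procedure runs as it would without her. So there is a set of institutions, independent of her report, such that she is admitted by the earliest member to which she applies. If she is truthful, this is a best acceptable member of the set. Hence she cannot gain by misreporting.

Finally, the matching is maximal among the drawn institutions, so it has at least half the maximum size for those institutions. Each pair of a fixed maximum matching involves a drawn institution with probability at least $1/s$. The expected size is therefore at least $\nu(P)/(2s)$.
\end{proof}

\end{document}
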